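# Minimax and Admissible Estimation of a Multivariate Normal Mean When the Prior Variances Form a Random Field

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1. Background and Definitions

Let $X=(X_1,\dots,X_p)'$ have the distribution $N_p(\theta,I_p)$, where $p\ge3$ and $\theta$ is unknown. An estimator $\delta$ is judged by its risk $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$.

**Definition 1.1.1.** An estimator is *admissible* if no other estimator has a risk that is nowhere larger and somewhere smaller. It is *minimax* if its maximum risk is the least possible. Since $X$ is minimax, this means that $R(\theta,\delta)\le p$ for all $\theta$.

**Definition 1.1.2.** The posterior mean under a prior measure with finite marginal density $m(x)$ is a *generalized Bayes* estimator. It is *proper Bayes* if the prior has finite mass.

Stein [17] showed that $X$ is inadmissible. Strawderman [19] found proper Bayes minimax estimators for $p\ge5$, and proved that no spherically symmetric ones exist for $p\le4$ [20]. His prior has two stages: $\theta$ given $t$ is $N_p(0,\frac t{1-t}I_p)$, and $t$ has a density $h$. Faith [8] gave general conditions on $h$ for minimaxity. Choi [7] applied them to

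$$h(t)\propto t^{p/2}(1-t)^{\alpha(p-2)-p/2},\qquad 0<t<1. \tag{1.1.1}$$

He obtained minimaxity for $-\frac1{p-2}<\alpha\le1-\frac1{p-2}$; the prior is proper for $\alpha>\frac12$. Other work has widened the class of spherical priors ([9], [10], [14]), mixed over several shrinkage targets ([11], [4]), and treated matrix means [15].

A prior with a single $t$ shrinks every coordinate by the same factor, and a few large means destroy its gain. When coordinates are indexed by time or space, applied work therefore gives each coordinate its own variance and lets the log variances form a Markov random field ([12], [13]). To our knowledge, no prior of this kind has been shown to give a minimax estimator. Faith's argument rests on a monotone likelihood ratio in one hyperparameter, whereas here there are $p$ dependent ones.

The exponents in (1.1.1) grow linearly with $p$, so this density can be read as a product of $p$ equal factors, one per coordinate. We give each factor its own $t_i$ and couple the $t_i$ through an arbitrary network. The conditions of Faith and Strawderman then reappear in a local form: the dimension is replaced by the number of coordinates to which each coordinate is effectively tied.

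### 1.2. Outline

A *network* is a system of weights $w_{ij}=w_{ji}\ge0$, $i\ne j$, whose positive entries form a connected graph on $\{1,\dots,p\}$. Its Laplacian is given by $(Lz)_i=\sum_jw_{ij}(z_i-z_j)$. The network is *transitive* if its weight-preserving permutations act transitively on the coordinates.

At the first stage, the $\theta_i$ are independent with

$$\theta_i\mid t\sim N\Big(0,\frac{t_i}{1-t_i}\Big). \tag{1.2.1}$$

Put $\lambda_i=1-t_i$ and $z_i=\log\lambda_i$. At the second stage, $z$ has the possibly improper density

$$\exp\big(-\tfrac12z'Lz\big)\prod_{i=1}^pe^{(b-\frac12)z_i}g(z_i),\qquad g(u)=(1-e^{ru})^c\,1\{u<0\}, \tag{1.2.2}$$

where $b>0$, $c\ge0$ and $r\ge1$. The first factor is an intrinsic Gaussian autoregression [3], placed on the logarithms $-z_i$ of the marginal variances of the $X_i$. Forcing all $t_i$ to be equal, with $r=1$, gives Strawderman's priors when $c=0$. It gives (1.1.1) when $c=\frac12$ and $pb=\alpha(p-2)+1$. In these terms Choi's minimaxity condition is

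$$b+2/p\le1. \tag{1.2.3}$$

**Definition 1.2.1.** For $T>0$ put

$$K_T=T(L+TI)^{-1},\qquad k_i(T)=(K_T)_{ii},\qquad k(T)=\max_ik_i(T).$$

For a set $S$ of coordinates put $w(S)=\sum_{i\in S,\,j\notin S}w_{ij}$, and let

$$\kappa_n=\min\{w(S):1\le|S|\le n\}.$$

The matrix $K_T$ is symmetric, positive definite and stochastic, so it takes local averages. The number $1/k_i(T)\in[1,p]$ is the effective size of the neighborhood of $i$.

Let $\delta^\pi$ be the posterior mean under (1.2.1) and (1.2.2). Chapter 2 derives its basic properties, and Chapter 3 proves the following.

(a) For every network, $\delta^\pi$ is minimax if $b+(2+4/T)k(T)\le1$ for some $T\ge2$, and only if $b+2\min_ik_i(b)\le1$. Thus $k$ takes the place of $1/p$ in (1.2.3).

(b) Let $\frac12<b<\frac35$, so that the prior is proper. Then $\delta^\pi$ is minimax whenever $\kappa_4$ exceeds a constant depending only on $b$. Conversely, minimaxity forces $\kappa_4$ to be at least of order $1/\log p$, and at least of order $1$ for transitive networks. So the condition "$p\ge5$" becomes the condition that no four or fewer coordinates can be cheaply cut off from the rest.

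(c) When the sufficient condition in (a) is strict, the saving in risk is at least a constant times a sum of local James–Stein savings. On a cycle, for suitable parameters and large $p$, one proper Bayes minimax estimator matches every fixed smooth profile of shrinkage factors to within $O(p^{3/4})$, provided $|\theta|$ is polynomially bounded in $p$.

(d) The estimator $\delta^\pi$ is admissible if and only if $b\ge\frac12-\frac1p$.

The necessary and sufficient conditions do not coincide, and we do not determine the exact critical weights of a network. The main inequality is proved in the Appendix.

## 2. Two Stage Bayes Estimators

Powers and products of vectors are taken coordinatewise. Put $s_i=x_i^2/2$, $\mu_i=s_i\lambda_i$ and

$$\Phi(z)=\tfrac12z'Lz+\sum_i(\mu_i-bz_i).$$

Given $z$, the $X_i$ are independent $N(0,1/\lambda_i)$. Hence

$$m(x)\propto\int e^{-\Phi(z)}\prod_ig(z_i)\,dz, \tag{2.1}$$

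which is finite because $b>0$. The symbols $E$, Var and Cov refer to the posterior of $z$, whose density is proportional to the integrand. A bar denotes a posterior mean. Then

$$\delta^\pi_i(x)=(1-\bar\lambda_i)x_i. \tag{2.2}$$

Since $\partial\bar\lambda_i/\partial x_i=-x_i\operatorname{Var}\lambda_i$ and $0<\lambda_i<1$, Stein's identity [18] gives

$$R(\theta,\delta^\pi)=p+E_\theta D(X),\qquad D=2(A+V-\Lambda), \tag{2.3}$$

where

$$A=\sum_iE[\lambda_i\mu_i],\qquad V=\sum_is_i\operatorname{Var}\lambda_i,\qquad\Lambda=\sum_i\bar\lambda_i.$$

As in Faith's proof, we begin by integrating by parts in the hyperparameter.

**Lemma 2.1.** There are finite positive measures $\nu_j$ such that

$$E\big[f\,(\mu_j+(Lz)_j-b)\big]=E[\partial_jf]-\nu_j(f) \tag{2.4}$$

for every smooth $f$ that has polynomial growth on $\{z\le0\}$ together with its gradient. If $c>0$, then $\nu_j(f)=E[f\omega_j]$, where $\omega_j=cr/(e^{r|z_j|}-1)$. If $c=0$, then $\nu_j$ is carried by $\{z_j=0\}$. The same holds if $c$ varies with the coordinate.

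**Proof.** Integrate $g(z_j)\,\partial_j(fe^{-\Phi})$ by parts in $z_j$. The term at $-\infty$ vanishes because $b>0$, and $-dg$ is a positive measure. For $c>0$ we have $-g'(z_j)/g(z_j)=\omega_j$. ∎

Write $N_j=\nu_j(1)$ and $N=\sum_jN_j$. Taking $f=1$ gives

$$\bar\mu_j+N_j+(L\bar z)_j=b,\qquad\sum_j\bar\mu_j+N=pb. \tag{2.5}$$

**Lemma 2.2.** For each $i$,

$$\bar\mu_i(\log\bar\lambda_i-\bar z_i)\le1\qquad\text{and}\qquad N_i|\bar z_i|\le1+c.$$

**Proof.** With $f=z_i-\bar z_i$ and $j=i$, (2.4) reads

$$1=\operatorname{Cov}(z_i,\mu_i)+\operatorname{Cov}(z_i,(Lz)_i)+\nu_i(z_i-\bar z_i).$$

By convexity of $\lambda\log\lambda$, the first term is at least $\bar\mu_i(\log\bar\lambda_i-\bar z_i)$, which is nonnegative.

Next, $E[(Lz)_i\mid z_i]$ is the derivative in $z_i$ of

$$-\log\int e^{-z'Lz/2}\prod_{j\ne i}e^{bz_j-\mu_j}g(z_j)\,dz_j .$$

This function is convex, since marginals of log-concave functions are log-concave [16]. So the second term is nonnegative.

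For $c=0$ the third term equals $N_i|\bar z_i|$. For $c>0$ it equals $\operatorname{Cov}(z_i,\omega_i)$. This is nonnegative because $\omega_i$ increases with $z_i$, and it is at least $N_i|\bar z_i|-c$ because $|z_i|\omega_i\le c$. Both inequalities follow. ∎

The next lemma shows that coordinate $i$ is shrunk appreciably whenever the observations near it are moderate.

**Lemma 2.3.** With $C_1=e^{4(1+c)/b}\max(1,1/b)$,

$$1/\bar\lambda_i\le e^{-\bar z_i}\le C_1\big\{1+(K_{b/2}x^2)_i\big\}.$$

**Proof.** The first inequality is Jensen's. Put $y_i=e^{-\bar z_i}$. From $e^u\ge1+u$ and (2.5),

$$(Ly)_i\le-y_i(L\bar z)_i=y_i(\bar\mu_i+N_i-b).$$

By Lemma 2.2, either $\bar\mu_i\le b/4$ or $y_i\bar\mu_i=s_i\bar\lambda_ie^{-\bar z_i}\le e^{4/b}s_i$. Also $N_i\le b/4$ whenever $y_i>a$, where $a=e^{4(1+c)/b}$. Therefore

$$\big((L+\tfrac b2I)y\big)_i\le e^{4/b}s_i\qquad\text{whenever }y_i>a.$$

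Let $v=a\mathbf1+e^{4/b}(L+\frac b2I)^{-1}s$. At a positive maximum of $y-v$ we would have $y_i>a$ and $((L+\frac b2I)(y-v))_i>0$, contradicting the last display. Hence $y\le v$. ∎

We shall also use the *scale-free model*, in which $g$ is replaced by $1$ on the whole line and all $s_i>0$. In this model (2.4), (2.5) and the first inequality of Lemma 2.2 hold with $\nu_j=0$, by the same proofs, and $f$ may be any polynomial in $z$ and $\lambda$. Let $D^0(s)$ be the expression $D$ computed in this model, and let $F(s)=\int_{\mathbb R^p}e^{-\Phi}dz$. Then

$$F(\rho s)=\rho^{-pb}F(s),\qquad F(s)\le C\,(\max_is_i)^{-pb}, \tag{2.6}$$

where $C$ depends on $b$ and the network. The identity follows by shifting $z$ along $\mathbf1$. For the bound, replace $s_j$ by $0$ for all $j\ne i$. The integral over the differences $z_j-z_i$ is then a finite Gaussian integral, by connectedness, and the integral over $z_i$ is $\Gamma(pb)s_i^{-pb}$.

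## 3. Minimaxity and Admissibility of Two Stage Bayes Estimators

### 3.1. Minimaxity

The following lemma is our counterpart, for $p$ dependent variances, of Faith's condition.

**Lemma 3.1.1.** Let $T\ge2$, and suppose that

$$\eta=1-b-\Big(2+\frac4T\Big)k(T)\ge0. \tag{3.1.1}$$

Then $D(x)\le-2\eta\sum_i\bar\lambda_i(x)$ for all $x$.

**Proof.** See the Appendix.

**Theorem 3.1.1.** If (3.1.1) holds for some $T\ge2$, then $\delta^\pi$ is minimax, and for all $\theta$,

$$R(\theta,\delta^\pi)\le p-\frac\eta{C_1}\sum_{i=1}^p\frac1{1+(K_{b/2}\theta^2)_i}. \tag{3.1.2}$$

In particular, $b+4k(2)\le1$ is sufficient for minimaxity.

**Proof.** Lemma 2.3 and Jensen's inequality give

$$E_\theta\bar\lambda_i\ge\frac1{C_1\{2+(K_{b/2}\theta^2)_i\}}.$$

Combine this with (2.3) and Lemma 3.1.1. ∎

**Remark 3.1.1.** The James–Stein estimator saves an amount of order $p/(1+|\theta|^2/p)$. In (3.1.2) the overall mean square is replaced at each coordinate by a local one, and $C_1$ depends neither on $p$ nor on the network.

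We turn to necessary conditions. These concern the risk itself, and not only its unbiased estimate.

**Lemma 3.1.2.**

(i) If $\delta^\pi$ is minimax, then $D^0(s)\le0$ for all $s\in(0,\infty)^p$.

(ii) Let $\gamma_i>0$, $\sum_i\gamma_i=pb$ and $\Gamma=\operatorname{diag}(\gamma)$. There is an $s$ for which $\bar\mu=\gamma$ in the scale-free model, and for this $s$,

$$\tfrac12D^0(s)\ge\sum_i\bar\lambda_i\big\{\gamma_i+2\gamma_i(L+\Gamma)^{-1}_{ii}-1\big\}. \tag{3.1.3}$$

**Proof.** (i) Take $\theta_i=\rho\sqrt{2s_i}$, write $X=\theta+Z$, and let $\rho\to\infty$. Use $z_i+2\log\rho$ as the variables in (2.1). Since $g\le1$ and $g(-\infty)=1$, dominated convergence gives $\rho^2D(X)\to D^0(s)$ for each fixed $Z$.

By (2.5), $D\ge-2\Lambda\ge-2\sum_i\min(1,2pb/x_i^2)$. Hence $\rho^2D(X)$ is bounded below on the event that $X_i\ge\theta_i/2$ for all $i$. The complement has probability $o(\rho^{-2})$, and there $D\ge-2p$. Fatou's lemma now gives

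$$\liminf_{\rho\to\infty}\rho^2\{R(\theta,\delta^\pi)-p\}\ge D^0(s).$$

(ii) Let $\psi(u)=\log F(e^u)+\gamma'u$. By (2.6), $\psi$ is invariant under shifts along $\mathbf1$, and

$$\psi(u)\le\log C-\sum_i\gamma_i(\max_ju_j-u_i).$$

So $\psi$ attains its maximum. There its gradient $\gamma-\bar\mu$ vanishes.

By (2.4), $\nabla\Phi$ has mean zero and covariance matrix $E\nabla^2\Phi=L+\Gamma$. Also $\operatorname{Cov}(\lambda_i,\partial_j\Phi)=\bar\lambda_i1\{i=j\}$. The Cauchy–Schwarz inequality gives $\operatorname{Var}\lambda_i\ge\bar\lambda_i^2(L+\Gamma)^{-1}_{ii}$. Since $\frac12D^0=\sum_i\bar\lambda_i\bar\mu_i+2V-\Lambda$, (3.1.3) follows. ∎

**Theorem 3.1.2.** If $\delta^\pi$ is minimax, then

$$b+2\min_ik_i(b)\le1. \tag{3.1.4}$$

Consequently, some multiple $\beta w$ of a given network yields a minimax estimator if and only if $b<1-2/p$. In that case every sufficiently large multiple does.

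**Proof.** Take $\gamma=b\mathbf1$ in Lemma 3.1.2 to obtain (3.1.4). The spectral decomposition of $L$ shows that $k_i(T)>1/p$, and that $k_i(T)\to1/p$ for fixed $T$ as $\beta\to\infty$. The remaining assertions follow from (3.1.4), and from Theorem 3.1.1 with $T$ large. ∎

The next theorem expresses both conditions through cuts. Its first part requires no bound on $p$ or on the degrees of the graph.

**Theorem 3.1.3.** Let $n\ge2$ be an integer and $0<b<1$.

(i) If $\Delta=1-b-\frac2{n+1}>0$ and $\kappa_n\ge18n/\Delta^2$, then $\delta^\pi$ is minimax, and (3.1.2) holds with $\eta=\Delta/3$.

(ii) If $b>1-\frac2n$ and $\delta^\pi$ is minimax, then $\kappa_n\ge c_0/\log p$, where $c_0>0$ depends only on $b$ and $n$.

(iii) If in (ii) the network is transitive, then $\kappa_n\ge b\big(\frac2{1-b}-n\big)>0$.

**Proof.** (i) Note that $\kappa_n>0$ implies $p>n$. We use a standard level set argument. Let $e_i$ be the $i$th unit vector. The probability vector $u=K_Te_i$ satisfies $Lu=T(e_i-u)$. Order its entries as $u_{(1)}\ge u_{(2)}\ge\cdots$, and let $S_l$ contain the indices of the $l$ largest. For $l\le n$,

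$$\kappa_n(u_{(l)}-u_{(l+1)})\le\sum_{a\in S_l,\ j\notin S_l}w_{aj}(u_a-u_j)=\sum_{a\in S_l}(Lu)_a\le T.$$

Thus $u_{(l)}\ge u_{(1)}-(l-1)T/\kappa_n$ for $l\le n+1$. These $n+1$ entries sum to at most $1$, so

$$k(T)\le\frac1{n+1}+\frac{nT}{2\kappa_n}.$$

With $T=4/\Delta$ we obtain

$$\Big(2+\frac4T\Big)k(T)\le\frac2{n+1}+\frac\Delta{n+1}+\frac{6n}{\Delta\kappa_n}\le\frac2{n+1}+\frac{2\Delta}3,$$

and Theorem 3.1.1 applies.

For (ii) and (iii), choose $S$ with $|S|\le n$ and $w(S)=\kappa_n$. The Cauchy–Schwarz inequality, applied to the indicator of $S$, gives

$$(L+\Gamma)^{-1}_{ii}\ge\Big(\kappa_n+\sum_{j\in S}\gamma_j\Big)^{-1},\qquad i\in S. \tag{3.1.5}$$

(ii) Put $\Delta'=b+\frac2n-1\in(0,1)$ and $H=\log p+1/b+\log(4/\Delta')$, so that $H>1$. Choose $\varepsilon\in(0,b)$, depending only on $b$ and $n$, such that

$$(b-\varepsilon)\Big(1+\frac2{\varepsilon+bn}\Big)-1\ge\frac{\Delta'}2.$$

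Suppose that $H\kappa_n\le\varepsilon$. Apply Lemma 3.1.2 with $\gamma=b\mathbf1-HL\mathbf1_S$. Then $b-\varepsilon\le\gamma_i\le b$ on $S$, and $\gamma_j\ge b$ off $S$. By (2.5) and connectedness, $\bar z$ equals some constant $a$ on $S$ and equals $a-H$ off $S$.

For $i\in S$ we have $\bar\lambda_i\ge e^a$, and by (3.1.5) the brace in (3.1.3) is at least $\Delta'/2$. For $j\notin S$ the brace is at least $-1$, and Lemma 2.2 gives $\bar\lambda_j\le e^{a-H+1/b}$. Hence

$$\tfrac12D^0\ge e^a\big(\Delta'/2-\Delta'/4\big)>0,$$

contradicting minimaxity. So $\kappa_n>\varepsilon/H$, which proves (ii).

(iii) Here $k_i(b)$ does not depend on $i$, and by (3.1.5) it is at least $b/(\kappa_n+bn)$. Substitute this in (3.1.4). ∎

**Remark 3.1.2.** On the cycle with edge weights $\beta$, solving the difference equation for $K_Te_i$ gives $k(T)=\tanh(\xi/2)\coth(p\xi/2)$, where $\cosh\xi=1+T/(2\beta)$. Hence

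$$(1+4\beta/T)^{-1/2}\le k(T)\le(1+4\beta/T)^{-1/2}+1/p. \tag{3.1.6}$$

For example, let $b=0.51$. The estimator is minimax for all $\beta\ge50$ and $p\ge44$. If $\beta\le1.9$, it is minimax for no $p$.

**Remark 3.1.3.** Strong dependence among the variances is not enough by itself. Replace $z'Lz$ in (1.2.2) by the second order form $\beta\sum_{i=2}^{p-1}(z_{i-1}-2z_i+z_{i+1})^2$. *If $pb>2$, the resulting estimator is minimax for no $\beta>0$.*

To prove this, note that (2.3), (2.5) and Lemma 3.1.2(i) still hold, with the matrix of the new form in place of $L$. This matrix annihilates affine sequences, so in the scale-free model

$$\sum_j(p-j)\bar\mu_j=bp(p-1)/2.$$

Take $s_1=s_p=1$ and let the other $s_j$ tend to $0$. The integrals of $e^{-\Phi}$ and $\lambda_je^{-\Phi}$ have finite positive limits, as one sees by subtracting from $z$ its affine interpolant between $z_1$ and $z_p$. Hence $\bar\mu_j\to0$ for $1<j<p$, and $\bar\mu_1\to pb/2$.

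Fix $s$ with $\bar\mu_1>1$, and multiply each $s_j$ by $e^{\tau(j-1)}$. This leaves $\bar\mu$ unchanged and multiplies $\bar\lambda_j$ by $e^{-\tau(j-1)}$. For large $\tau$, therefore, $\frac12D^0\ge\sum_j\bar\lambda_j(\bar\mu_j-1)>0$.

We finally compare $\delta^\pi$ with the linear estimators $((1-\ell_i)X_i)_i$. Beran and Dümbgen [1] obtained comparisons of this type for estimators that minimize an estimate of risk.

**Theorem 3.1.4.** Let $c=1$, $r\ge2$ and $\frac12\le b\le1$. For every network, every $\ell\in[0,1]^p$ and every $\theta$,

$$\begin{aligned}R(\theta,\delta^\pi)\le{}&\sum_i\big\{(1-\ell_i)^2+\ell_i^2\theta_i^2\big\}+p\big\{4b-2+13k(r)+24r^{-1/2}\big\}\\&+4p\max_i|(L\ell)_i|\,\big\{18+\log(1+|\theta|^2/p)\big\}.\end{aligned}$$

**Proof.** See the Appendix.

### 3.2. Admissibility

We use Brown's integral tests ([6]; see also [2]). Let $m_+(\rho)$ and $m_-(\rho)$ be the averages of $m$ and of $1/m$ over the sphere $|x|=\rho$.

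**Lemma 3.2.1 (Brown).** Let $\delta$ be generalized Bayes with $\delta(x)-x$ bounded.

(i) If $\int_1^\infty\rho^{1-p}/m_+(\rho)\,d\rho=\infty$, then $\delta$ is admissible.

(ii) If $\int_1^\infty\rho^{1-p}m_-(\rho)\,d\rho<\infty$, then $\delta$ is inadmissible.

**Theorem 3.2.1.** For every network, the prior is proper if and only if $b>\frac12$, and $\delta^\pi$ is admissible if and only if $b\ge\frac12-\frac1p$.

**Proof.** By (2.5), $|\delta^\pi(x)-x|^2=2\sum_i\bar\lambda_i\bar\mu_i\le2pb$.

For $|x|\ge1$, the density $m(x)$ lies between two positive multiples of $|x|^{-2pb}$. The upper bound follows from (2.6). The lower bound follows by restricting (2.1) to the cube on which every $z_i+2\log|x|$ lies in $[-2,-1]$.

The mass of the prior is $\int m\,dx$, which is therefore finite exactly when $2pb>p$. By Lemma 3.2.1, $\delta^\pi$ is admissible exactly when $2pb\ge p-2$. ∎

Putting the two sections together, we reach our conclusion.

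**Theorem 3.2.2.**

(i) Let $\frac12<b<\frac35$ and $\kappa_4\ge72/(\frac35-b)^2$. Then $\delta^\pi$ is proper Bayes, admissible and minimax, and its risk is less than $p$ everywhere. This applies to every connected graph on $p\ge5$ vertices whose edges all have weight at least $72/(\frac35-b)^2$.

(ii) On the cycle, take $\beta=p$, $c=1$, $r=p^{1/2}$ and $b=\frac12+p^{-1/4}$. For all sufficiently large $p$, $\delta^\pi$ is proper Bayes, admissible and minimax. Moreover, for every $\theta$ and every $C^2$ function $f:\mathbb R\to[0,1]$ of period $1$,

$$R(\theta,\delta^\pi)\le\sum_i\big\{(1-f(\tfrac ip))^2+f(\tfrac ip)^2\theta_i^2\big\}+Cp^{3/4}+4\sup|f''|\,\big\{18+\log(1+|\theta|^2/p)\big\},$$

where $C$ is an absolute constant.

**Proof.** Part (i) follows from Theorem 3.1.3(i) with $n=4$ and Theorem 3.2.1.

For (ii), (3.1.6) gives $k(2)\to0$ and $k(r)=O(p^{-1/4})$. With $\ell_i=f(i/p)$ we have $|(L\ell)_i|\le\sup|f''|/p$. Apply Theorems 3.1.1, 3.1.4 and 3.2.1. ∎

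**Remark 3.2.1.** Suppose that $\theta_i=0$ on one half-circle and $\theta_i=\sqrt p$ on the other. The James–Stein estimator has risk $p-O(1)$. The estimator in (ii) has risk at most $p/2+o(p)$, although it is not told where the two halves lie.

## Appendix

In this appendix we prove Lemma 3.1.1 and Theorem 3.1.4. By continuity we may assume that all $x_i\ne0$.

Fix $T\ge2$ and write $K=K_T$, $k=k(T)$. Then

$$KL=T(I-K),\qquad0\le K_{ij}\le\sqrt{K_{ii}K_{jj}}\le k.$$

Put $d=(I-K)z$ and

$$B=E\sum_i\lambda_i\mu_id_i,\qquad\mathcal E=E[\lambda'd]=E\sum_{i<j}K_{ij}(\lambda_i-\lambda_j)(z_i-z_j)\ge0.$$

From $e^u\ge1+u$ we have, for $a>0$,

$$(K\lambda^a)_i\ge\lambda_i^a(1-ad_i). \tag{A.1}$$

The following three claims do not require (3.1.1).

**Claim 1.** $\displaystyle A-B+T\mathcal E+\sum_i\nu_i\big((K\lambda)_i\big)\le(b+k)\Lambda$.

**Proof.** Apply (2.4) in the direction $i$ with $f=(K\lambda)_i$, and sum over $i$. We have

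$$(K\lambda)'Lz=T\lambda'd,\qquad\sum_i(K\lambda)_i=\sum_i\lambda_i,\qquad\partial_i(K\lambda)_i\le k\lambda_i.$$

Finally, $E\sum_i\mu_i(K\lambda)_i\ge A-B$ by (A.1). ∎

**Claim 2.** $TB\le(b+2k)A$ and $(T-b)B\le(2k-b)A+b^2\Lambda$.

**Proof.** Apply (2.4) in the direction $j$ with $f=K_{ij}s_i\lambda_i^2$, and sum over $i$ and $j$. This gives

$$U+TB\le(b+2k)A,\qquad U=E\sum_{i,j}K_{ij}\lambda_i\mu_i\mu_j\ge0, \tag{A.2}$$

and hence the first inequality.

Let $q=\lambda^{1/2}$. Symmetrizing in $i,j$ and using $(\lambda_i+\lambda_j)/2\ge q_iq_j$, we get

$$\sum_{i,j}K_{ij}\lambda_i\mu_i\mu_j\ge(q\mu)'K(q\mu)\ge2b\,(q\mu)'Kq-b^2q'Kq.$$

The second step holds because $K$ is positive definite. Now $q'Kq\le\sum_i\lambda_i$, and (A.1) with $a=\frac12$ gives $E[(q\mu)'Kq]\ge A-B/2$. Thus

$$U\ge2bA-bB-b^2\Lambda.$$

Substituting this in (A.2) proves the second inequality. ∎

**Claim 3.** $\displaystyle V\le\frac kTA+\Big(1+\frac2T\Big)k\Lambda+(T-1)\mathcal E$.

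**Proof.** The inequality of Brascamp and Lieb [5, Theorem 4.1] states that

$$\operatorname{Var}f\le E\big[\nabla f'(\nabla^2\Psi)^{-1}\nabla f\big]$$

under a density proportional to $e^{-\Psi}$, when $\Psi$ is smooth with positive definite Hessian. Put $M=\operatorname{diag}(\mu)$ and $G=(\nabla^2\Phi)^{-1}=(L+M)^{-1}$.

Approximate the convex function $-\log g$ by smooth, finite, nonnegative convex functions. Adding these to $\Phi$ only increases the Hessian. Since $\mu_iG_{ii}\le1$, dominated convergence applies in the limit, and

$$V\le E\sum_i\lambda_i\mu_iG_{ii}. \tag{A.3}$$

The entries of $G$ are nonnegative, and $G\mu=\mathbf1$. So $P_{ji}=G_{ji}\mu_i$ defines a stochastic matrix. From $(I-K)G=T^{-1}K(I-MG)$ we get $G_{ii}\le(KG)_{ii}+k/T$. Hence (A.3) yields

$$V\le\frac kTA+EW,\qquad W=\sum_{i,j}K_{ij}P_{ji}\lambda_i.$$

If $z_i>z_j$, then $\lambda_i-\lambda_j\le\lambda_i(z_i-z_j)$. The inequality between the arithmetic and geometric means therefore gives, for all $i,j$,

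$$\Big(1-\frac1T\Big)\lambda_i\le\lambda_j+\frac T4(\lambda_i-\lambda_j)(z_i-z_j)1\{z_i>z_j\}.$$

Multiply by $K_{ij}P_{ji}$ and sum. In the first term on the right use $K_{ij}\le k$ and $\sum_iP_{ji}=1$. In the second use $P_{ji}\le1$. We obtain

$$EW\le\frac T{T-1}\,k\Lambda+\frac{T^2}{4(T-1)}\,\mathcal E.$$

For $T\ge2$ the two fractions are at most $1+2/T$ and $T-1$, respectively. ∎

**Proof of Lemma 3.1.1.** Under (3.1.1) we have $b<1$ and $k<\frac12$. Drop the $\nu_i$ terms from Claim 1, multiply by $T-b$, and add the second inequality of Claim 2. The terms in $B$ cancel. Dividing by $T$,

$$\Big(1-\frac{2k}T\Big)A+(T-b)\mathcal E\le\Big(b+k-\frac{bk}T\Big)\Lambda.$$

Multiply by $(1+k/T)/(1-2k/T)$, which is at least $1$. This gives

$$\Big(1+\frac kT\Big)A+(T-1)\mathcal E\le\frac{b+k+k^2/T}{1-2k/T}\,\Lambda\le\Big(b+k+\frac{2k}T\Big)\Lambda.$$

The last step is equivalent to $b+\frac32k+2k/T\le1$, which follows from (3.1.1). By Claim 3,

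$$A+V\le\Big(b+2k+\frac{4k}T\Big)\Lambda=(1-\eta)\Lambda,$$

so $D\le-2\eta\Lambda$. ∎

**Proof of Theorem 3.1.4.** Take $T=r$. By (2.5) and $b\le1$, each of $A$, $N$ and $\Lambda$ is at most $p$. We now keep the $\nu_i$ terms in Claim 1, and bound them below by means of

$$(K\lambda)_i\ge1+(Kz)_i=1-|z_i|-d_i.$$

Since $c=1$, we have $\omega_ig(z_i)=r\lambda_i^r$ for $z_i<0$. Thus $\nu_i(f)$ is a fixed multiple of $E'[\lambda_i^rf]$, where $E'$ is the posterior expectation with $c$ replaced by $0$ at coordinate $i$. Lemma 2.1 for $E'$, with $f=\lambda_i^r$, gives

$$\nu_i\big((Lz)_j\big)\le\big(b+r1\{i=j\}\big)N_i.$$

As $d=KLz/r$, it follows that $\nu_i(d_i)\le(1/r+k)N_i$.

Next, $|z_i|\omega_i\le r^{-1/2}(\omega_i+2)$. This is clear when $|z_i|\le r^{-1/2}$, and otherwise follows from $u/(e^u-1)\le2/u$. Hence

$$\sum_i\nu_i\big((K\lambda)_i\big)\ge N-p\big(3r^{-1/2}+1/r+k\big).$$

The first inequality of Claim 2 gives $B\le3p/r$. Since $4/r\le3r^{-1/2}$, Claims 1 and 3 now yield

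$$A+N+r\mathcal E\le b\Lambda+p(2k+6r^{-1/2}),\qquad V\le\tfrac52kp+r\mathcal E. \tag{A.4}$$

Let $D_\ell=\sum_i(\ell_i^2x_i^2-2\ell_i)$, so that

$$p+E_\theta D_\ell=\sum_i\big\{(1-\ell_i)^2+\ell_i^2\theta_i^2\big\}.$$

From $x_i^2E(\ell_i-\lambda_i)^2\ge0$ and (2.5),

$$D_\ell\ge4\ell'\bar\mu-2A-2\sum_i\ell_i\ge(4b-2)\sum_i\ell_i-4N-2A-4(L\ell)'\bar z.$$

Since $b\ge\frac12$, this and (A.4) give

$$\begin{aligned}D-D_\ell&\le4A+4N+2V-2\Lambda+4(L\ell)'\bar z\\&\le p\big(4b-2+13k+24r^{-1/2}\big)+4(L\ell)'\bar z.\end{aligned}$$

Finally, $C_1\le2e^{16}$ here, and $K_{b/2}$ is doubly stochastic. Lemma 2.3 and Jensen's inequality therefore give

$$E_\theta\sum_i|\bar z_i|\le p\log\big\{C_1(2+|\theta|^2/p)\big\}\le p\big\{18+\log(1+|\theta|^2/p)\big\}.$$

Taking expectations in the bound for $D-D_\ell$ and using (2.3) completes the proof. ∎
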